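# Detecting Infeasibility in Fewer Newton Rounds When a Sparse Certificate Exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Ax=b$, $x\ge0$ be an infeasible system in $n$ variables, with integer data and subdeterminants at most $\Delta$ in absolute value. Suppose that some $k$ of the sign constraints already conflict with the equations. Given $k$, we prove infeasibility in $O(k\log^3 n\,\log(n\Delta))$ rounds, each solving $O(n)$ independent weighted least-squares problems of the kind that arise in interior-point methods. Thus the dimension enters the number of rounds only through logarithms. If these problems must be solved one at a time, $O(n^{1/3}k^{1/6}(\log(n\Delta)+\sqrt k)\log^3 n)$ of them suffice. Similar bounds hold for optimizing to high accuracy from a strictly feasible point when some optimal solution has at most $k$ nonzeros. Both methods are deterministic and are analyzed in exact arithmetic.

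## 1 Introduction

Since the work of Renegar [18], it has been known that a linear programming problem with $n$ inequalities and input length $L$ can be solved with $O(\sqrt nL)$ Newton systems. The embedding of Ye, Todd, and Mizuno [21] extends this bound to the detection of infeasibility. The factor $\sqrt n$ also appears in the infeasible-start methods of [16, 17]. Lee and Sidford [13] replaced it, up to logarithms, by the square root of the rank. For a standard-form problem with $m$ equations, this rank can be taken to be $\min(m,n-m)$. Smaller exponents are known for network flow problems [14] and for regression problems solved to low accuracy [2, 3, 7].

Todd [19] asked why practical methods are so successful at recognizing infeasible problems. He showed that, in the strictly infeasible case and under suitable conditions, their diverging iterates correspond to "shadow" iterates that take Newton steps towards a certificate. The search for a certificate is thus an optimization problem in its own right, and one can ask whether it is easier than the original problem.

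There is a reason to hope so. Infeasibility often results from a local modelling error, so that a huge problem has a certificate involving only a few constraints. The bounds above do not benefit from this.

We show here that the size $k$ of the smallest certificate can take over much or all of the role of the dimension. Write $T$ for the number of digits required, which is $O(\log(n\Delta))$ for integer data. We give two methods.

* The *parallel method* takes $O(kT\log^3n)$ rounds of $O(n)$ independent Newton systems.
* The *sequential method* solves $O(n^{1/3}k^{1/6}(T+\sqrt k)\log^3n)$ Newton systems in all. This is $O(n^{1/3}k^{1/6}L\log^3 n)$, which improves on $\sqrt nL$ by a power of $n$ whenever $k\le n^{1-\epsilon}$.

Both methods are given $k$ but not the conflicting constraints. They need no nondegeneracy or restricted isometry assumption, and the certificate they produce need not be sparse. At the cost of a further factor $\log^2n$, they also optimize from a strictly feasible point when there is a $k$-sparse optimal solution. When $m$ and $n-m$ are both of order $n$, the best earlier bounds we know with polynomial work and logarithmic dependence on the accuracy are about $\sqrt n\,T$ in either model. Enumerating the possible supports takes $n^{\Theta(k)}$ work for small $k$.

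Several ingredients are borrowed. Enlarging the scales of selected variables is the principle of Chubanov's algorithm [4]. Doubling weights, and counting how often this can happen on a small unknown set, is Clarkson's idea [5]. Monotone reweighting of least-squares problems occurs in [3, 7], and Mądry [14] used reweighting within an interior-point method. The exponent $1/3$ comes from the acceleration technique of Carmon et al. [2].

Our bounds count linear systems and rounds. We do not improve the total arithmetic cost for dense problems, for which see [12]. Nor do we analyze the usual primal-dual iteration studied in [19].

Section 2 reviews certificates and defines a *pass*, the basic operation of both methods. Sections 3 and 4 give its parallel and sequential implementations. Section 5 derives the main results, Theorems 5.1 and 5.2, and Section 6 contains some concluding remarks.

## 2 Linear Programming

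We consider
$$(P)\qquad \min\ c^Tx,\qquad Ax=b,\quad x\ge0,$$
where $A$ is $m\times n$ of full row rank and $n\ge2$. The vector of ones is $e$. Quotients and maxima of vectors are taken componentwise, and $v^-:=\max(-v,0)$.

### 2.1 Certificates of infeasibility

By the Farkas Lemma, $(P)$ is infeasible iff there is a *certificate* $(\bar y,\bar s)$ with
$$A^T\bar y+\bar s=0,\qquad \bar s\ge0,\qquad b^T\bar y=1. \tag{2.1}$$
We call it *$k$-sparse* if $\bar s$ has at most $k$ nonzeros, where $1\le k\le n$. Such a certificate exists iff $Ax=b$ is inconsistent with some $k$ of the sign constraints (cf. [9]).

Our methods generate vectors $y$ with
$$A^Ty\le e,\qquad b^Ty\ge\beta \tag{2.2}$$
for large $\beta$. This proves that every feasible $x$ has $e^Tx\ge\beta$; see [20]. The shadow iterate $y/b^Ty$ violates $A^T\bar y\le0$ by at most $1/\beta$. The following standard facts show how large $\beta$ must be.

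**Proposition 2.1** *Let $[A,b]$ be integral, with all subdeterminants at most $\Delta$ in absolute value.*

*(a) If there is a $k$-sparse certificate, there is one with $\|\bar s\|_\infty\le\Delta$.*

*(b) If (2.2) holds with $\beta>m\Delta$, then $(P)$ is infeasible, and $y$ can be converted to a solution of (2.1) in at most $m$ elimination steps.*

**Proof:** (a) Consider the pointed cone of all $y$ with $A^Ty\le0$ and with equality outside the support of the given $\bar s$. It has an extreme ray on which $b^Ty>0$. This ray has a generator $y$ satisfying $v^Ty=\pm\det[A_J,v]$ for all $v$, where $A_J$ consists of $m-1$ columns of $A$. Hence $\|A^Ty\|_\infty\le\Delta$ and $b^Ty\ge1$.

(b) By Cramer's rule, $b^Ty\le m\Delta$ at every vertex of $\{y:A^Ty\le e\}$. So $y$ is not a vertex, and some $v\neq0$ keeps its tight constraints tight. Choose the sign of $v$ so that $b^Tv\ge0$ and, if $b^Tv=0$, so that $A^Tv$ has a positive entry. If $A^Tv\le0$, then $v$ gives a certificate. Otherwise move along $v$ until another constraint becomes tight, and repeat. The rank of the tight constraints increases at each move, and a vertex is never reached. □

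### 2.2 Newton systems and rounds

A *Newton system* for a subspace $U$ is the problem of minimizing a separable, strictly convex quadratic function over $U$. For the subspaces we use, it reduces to a bounded number of linear systems with one matrix $ADA^T$, where $D$ is positive diagonal. A *round* consists of $O(n)$ Newton systems that are solved independently, together with a bounded number of matrix products and vector operations. Arithmetic is exact, and in Section 4 we also evaluate exponentials.

Our subspaces have at most $n+2$ coordinates. We regard them as lying in $\mathbf R^\nu$, where $\nu:=\max(n+2,\nu_0)$, by adding coordinates on which they vanish. Here $\nu_0$ is a sufficiently large absolute constant. We write $\ell:=\ln\nu$, and we use without comment inequalities that hold for all large $\nu$.

### 2.3 Passes

For $u\in\mathbf R^\nu$ and $z>0$, let
$$h(u,z):=\max\{0,\ \max_ju_j/z_j\}.$$
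For a fixed $u\ge0$, driving $h(u,z)$ to zero makes $z$ diverge on the whole support of $u$.

**Definition 2.1** *A* pass *takes a subspace $U\subseteq\mathbf R^\nu$ and a vector $z>0$, and returns $z_+\in z+U$ with $z_+\ge z/4$. It is* good *for an index set $S$ if*
$$h(u,z_+)\le\max\{\nu^{-6}h(u,z),\ \nu^5h(-u,z)\} \tag{2.3}$$
*for every $u\in U$ whose positive entries all have indices in $S$.*

The second term in (2.3) vanishes when $u\ge0$, and is needed only for optimization. Every pass, good or not, satisfies $h(u,z_+)\le4h(u,z)$.

In the next two sections, $k$ is any integer with $1\le k\le\nu$.

## 3 The Parallel Method

We try to enlarge each component of $z$ separately. Each attempt may make other components negative, provided that the total violation is small. Points found earlier for those components are then used to repair the violation.

### 3.1 Enlarging one component

Fix a subspace $U$ and an index $i$. Let $\omega_i:=1/2$ and $\omega_j:=1/(2\nu)$ for $j\ne i$, so that $e^T\omega\le1$. Set
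$$R:=60k\ell,\qquad \gamma:=\frac1{18R\ell},\qquad N:=\lfloor18\ell/\gamma\rfloor=O(k\ell^3).$$

Starting with $d:=\omega$, repeat the following step at most $N$ times.

1. Set $w:=\omega+d/R$, and let $z$ minimize
$$F(z):=\sum_j\frac1{w_j}\Big(w_j\big(z_j/d_j-1\big)-\gamma\omega_j\Big)^2$$
over $\omega+U$.
2. If $z_i\ge5$, return $v:=(z-\omega)/2$. Otherwise replace $d$ by $\max(d,z)$.

Each step solves one Newton system. Note that $z$ need not be nonnegative.

**Lemma 3.1** *(a) Any vector returned satisfies $v\in U$, $v_i\ge2$, and $\|v^-\|_1\le1$.*

*(b) A vector is returned if there is some $u\in U$ that has at most $k$ positive entries and satisfies $u_i\ge1$ and $-\nu^{-3}e\le u\le2e$.*

**Proof:** In a given step write $t:=z/d$ and $g:=\max(t-e,0)$, so that $d_j$ is multiplied by $1+g_j$. The update changes only those terms of $F(z)$ with $g_j>0$. Such a term is at least $w_jg_j^2/2-\gamma^2\omega_j$ before the update and at most $\gamma^2\omega_j$ after it. Initially $F(\omega)\le\gamma^2$, and minimization does not increase $F$. So at all times
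$$F(z)+\frac12\sum_{\text{completed steps}}\ \sum_jw_jg_j^2\ \le\ 3N\gamma^2\ \le\ 3/R. \tag{3.1}$$

If $z_j<0$, the $j$th term of $F$ is at least $w_j(1+|t_j|)^2\ge4|z_j|/R$. Hence $\|z^-\|_1\le3/4$, and (a) follows.

Next we bound $d$. In one step, $W:=e^Tw$ increases by
$$\sum_jd_jg_j/R\le\sum_jw_jg_j\le\sqrt W\Big(\sum_jw_jg_j^2\Big)^{1/2}.$$
Thus $\sqrt W$ increases by at most $\frac12(\sum_jw_jg_j^2)^{1/2}$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sqrt W\le\sqrt2+\tfrac12\sqrt6\,\gamma N\le24\ell,\qquad 1\le d_j/\omega_j\le2\nu RW\le\nu^3. \tag{3.2}$$

Now let $u$ be as in (b), let $S:=\{j:u_j>0\}$, and suppose that all $N$ steps are completed without returning a vector. Define
$$\Phi:=\sum_{j\in S}\frac{u_j\omega_j}{d_j},\qquad \Lambda:=\frac1R\sum_{j\in S}u_j\ln\frac{d_j}{\omega_j},\qquad \Psi:=\Phi+\frac1{10}-\Lambda .$$
Since $d_i<5$, we have $\Phi>1/10$. By (3.2), $0\le\Lambda\le6k\ell/R=1/10$. Hence $\Phi\le\Psi\le2\Phi$. Also, $\Psi$ never increases and is initially at most $3k$.

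The optimality of $z$ in the direction $u$ gives
$$\sum_j\frac{u_j}{d_j}\big(w_j(t_j-1)-\gamma\omega_j\big)=0 .$$
For $j\notin S$ we have $|u_j|/d_j\le2\nu^{-2}$. By Cauchy–Schwarz, these indices contribute at most $2\nu^{-2}\sqrt{WF(z)}\le\gamma/20\le\gamma\Phi/2$ in absolute value. Therefore
$$\sum_{j\in S}u_j\Big(\frac{\omega_j}{d_j}+\frac1R\Big)g_j\ \ge\ \frac{\gamma\Phi}2. \tag{3.3}$$

Suppose that $g_j\le1$ for all $j\in S$. Then $g_j/(1+g_j)$ and $\ln(1+g_j)$ are both at least $g_j/2$. By (3.3), $\Psi$ decreases by at least $\gamma\Phi/4\ge\gamma\Psi/8$. As $\Psi>1/10$, there are at most $8\ln(30k)/\gamma\le16\ell/\gamma$ such steps.

In every other step, some $d_j$ with $j\in S$ more than doubles. By (3.2), there are at most $3k\log_2\nu\le\ell/\gamma$ of these. The total is less than $N$, a contradiction. □

### 3.2 Combining the components

Given $U$ and $z>0$, we maintain nonnegative points $z^1,\dots,z^\nu\in z+U$, all initially equal to $z$. Let $r$ be the vector with entries $r_i:=z^i_i$.

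In a *sweep*, we apply the procedure above to the scaled subspace $\{u/r:u\in U\}$, for all $i$ simultaneously. If it returns a vector for $i$, then undoing the scaling gives $v\in U$ with $v_i\ge2r_i$ and
$$\sum_j\lambda_j\le1,\qquad\text{where }\lambda_j:=v_j^-/r_j .$$
We then replace $z^i$ by
$$v+\sum_j\lambda_jz^j+\Big(1-\sum_j\lambda_j\Big)z, \tag{3.4}$$
using the points $z^j$ from before the sweep. The point (3.4) lies in $z+U$, and its $j$th entry is at least $v_j+v_j^-\ge0$. In particular, $r_i$ at least doubles. If no vector is returned for $i$, we keep $z^i$.

After $\lceil8\log_2\nu\rceil$ sweeps, we return
$$z_+:=\frac z2+\frac1{2\nu}\sum_iz^i .$$

**Theorem 3.1** *This procedure is a pass. It takes $O(k\ell^4)$ rounds, and it is good for every $S$ with $|S|\le k$.*

**Proof:** Clearly $z_+\in z+U$ and $z_+\ge z/2$, and the number of rounds is $O(N\ell)$.

Let $u\in U$ have at most $k$ positive entries, and put $h^-:=h(-u,z)$. Since $r$ never decreases, $h(-u,r)\le h^-$ throughout. Suppose that $h:=h(u,r)>2\nu^3h^-$ at the start of a sweep. For each $i$ with $u_i/r_i\ge h/2$, the vector $(2/h)\,u/r$ satisfies the conditions of Lemma 3.1(b), so $r_i$ at least doubles. Thus the sweep at least halves $h(u,r)$.

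At the end, therefore, $h(u,r)\le\max\{\nu^{-8}h(u,z),2\nu^3h^-\}$. Since $z_+\ge r/(2\nu)$, (2.3) follows. □

## 4 The Sequential Method

We now enlarge all components together, using a penalty to keep them positive. As above, progress on $S$ is assured except in steps where a component in $S$ more than doubles. We attach weights to the components to limit the number of such steps. By retaining the weights for about $\sqrt k$ passes, we spread the cost of these steps over all of those passes.

### 4.1 The outer iteration

In this section,
$$\gamma:=\frac1{2000\sqrt k\,\ell},\qquad N:=\lceil64\ell/\gamma\rceil,\qquad Q:=\lceil\sqrt k\,\rceil,\qquad a:=4\ell,$$
so that
$$Q(N+1)\gamma^2\le1/8. \tag{4.1}$$
For scales $d>0$ and weights $w\ge e$, define
$$f(t):=\tfrac12(t-1-\gamma)^2+\exp\big(a(\tfrac12-t)\big),\qquad F(z):=\sum_jw_jf(z_j/d_j).$$
We restrict $F$ to $z+U$. Gradients and Hessians are taken on this affine space, with respect to the norm
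$$\|u\|^2:=\sum_jw_j(u_j/d_j)^2 .$$
Then $\nabla^2F\succeq I$, and evaluating a gradient costs one Newton system.

Passes are grouped into *epochs* of $Q$ consecutive passes, whose inputs $U$ and $z$ may be unrelated. We set $w:=e$ at the start of each epoch. A pass sets $d:=z$, performs the following step $N$ times, and returns $z$.

1. Replace $z$ by a point of $z+U$ with $\|\nabla F(z)\|\le\gamma/4$.
2. Let $t:=z/d$. For each $j$ with $t_j>2$, say that $j$ *jumps*, and double $w_j$. Replace $d$ by $\max(d,z)$.

Let $E$ denote the value of $F(z)-\min F$ at the start of a step.

**Lemma 4.1** *At all times $W:=e^Tw\le3\nu/2$, $F(z)\le\nu$, and $z\ge d/4$. The sum of $E$ over the steps of a pass is $O(N\gamma^2\nu)$.*

**Proof:** By strong convexity, part 1 of a step ends with $F(z)\le\min F+\gamma^2/32$. In part 2, terms with $t_j\le1$ are unchanged. Every other term becomes $f(1)\le3\gamma^2/4$ times its new weight. A term that jumps was previously at least $3w_j/8$. Thus, over one step,
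$$F_+\le F-E+\gamma^2W_+-\tfrac38(W_+-W).$$
A pass starts with $F\le\gamma^2W$. So after any number of its steps,
$$F+\sum E+\tfrac38(W-W_{\rm start})\le(N+1)\gamma^2W. \tag{4.2}$$

Adding (4.2) over the passes of the epoch so far and using (4.1) gives $\frac38(W-\nu)\le W/8$. Hence $W\le3\nu/2$. Now (4.2) gives the bound on $\sum E$. It also gives $F\le3\nu/16$ between steps, and so $F\le\nu$ after part 1 as well. Finally, $\exp(a(\frac12-z_j/d_j))\le F\le\nu$ implies $z_j/d_j\ge1/4$. □

Since $d$ never decreases during a pass, the procedure is a pass in the sense of Definition 2.1.

**Lemma 4.2** *If no member of $S$ jumps in at least $N/2$ of the steps of a pass, then the pass is good for $S$.*

**Proof:** Let $u$ be as in Definition 2.1. By shrinking $S$, we may assume that $S=\{j:u_j>0\}$. Let $h^+$ and $h^-$ be the values of $h(u,z)$ and $h(-u,z)$ for the input $z$, and define
$$\Phi:=\sum_{j\in S}w_ju_j/d_j .$$
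Initially $\Phi\le\frac32\nu h^+$. It never increases, because $w_j$ doubles only when $d_j$ more than doubles.

Consider a step, and let $g:=\max(t-e,0)$. Since $w\ge e$, we have $\|u\|\le\Phi+h^-\sqrt W$. So part 1 ensures that
$$\sum_j\frac{w_ju_j}{d_j}f'(t_j)\ge-\frac\gamma4\big(\Phi+h^-\sqrt W\big).$$
For $j\in S$ we use $f'(t_j)\le g_j-\gamma$. For $j\notin S$ we use $-h^-\le u_j/d_j\le0$ together with $-f'(t_j)\le1+af(t_j)$, which holds because $t_j\ge1/4$. With Lemma 4.1, this yields
$$\sum_{j\in S}\frac{w_ju_j}{d_j}\,g_j\ \ge\ \frac34\gamma\Phi-(a+2)\nu h^- .$$

If $\Phi\ge\nu^2h^-$, the right-hand side is at least $\gamma\Phi/2$. If in addition no member of $S$ jumps, then $g_j/(1+g_j)\ge g_j/2$ on $S$, and so $\Phi_+\le(1-\gamma/4)\Phi$. Since $\exp(-\gamma N/8)\le\nu^{-8}$, the pass ends with
$$\Phi\le\max\{\tfrac32\nu^{-7}h^+,\ \nu^2h^-\}.$$
Finally, $h(u,z_+)\le4h(u,d)\le4\Phi$, which gives (2.3). □

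### 4.2 The inner iteration

It remains to carry out part 1. We use an accelerated proximal point method [10, 15] and exploit the stability of the Hessian [1], following [2]. We include the proofs because we need a cost that is linear in the unknown quantity $E$.

Since $|u_j|/d_j\le\|u\|$, the definition of $f$ gives, for all $p\in z+U$ and $u\in U$,
$$I\preceq\nabla^2F(p)\preceq(1+a^2F(p))I, \tag{4.3}$$
$$\exp(-a\|u\|)\,\nabla^2F(p)\preceq\nabla^2F(p+u)\preceq\exp(a\|u\|)\,\nabla^2F(p), \tag{4.4}$$
$$F(p+u)\le2\exp(a\|u\|)F(p)+\|u\|^2. \tag{4.5}$$
Set
$$\theta:=\min\{1/2,(\gamma^2\nu)^{-1/3}\},\qquad \sigma:=\frac{\theta^2}{1-\theta^2},\qquad \eta:=\nu^{-5}.$$

**Lemma 4.3** *Given $q\in z+U$, we can find $p\in z+U$ with $\|\sigma\nabla F(p)+p-q\|\le\eta$ using*
$$O\big(a^2\|p-q\|^2+\ell+\ln(1+F(p))\big)$$
*Newton systems.*

**Proof:** Let $J\ge0$ be the least integer with $2^{-J}\sigma F(q)\le a^{-2}$, and put
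$$G_i:=2^{i-J}\sigma F+\tfrac12\|\cdot-\,q\|^2,\qquad i=0,\dots,J.$$
Each $G=G_i$ satisfies $\nabla^2G\succeq I$ and (4.4). At a point $p$, let $\delta$ be the Newton decrement of $G$. The Newton direction has norm at most $\delta$, and we use the step size $\min\{1,1/(a\delta)\}$. Two facts are needed.

(i) *The step lowers $G$ by at least $\frac14\min\{\delta^2,\delta/a\}$.* This follows from Taylor's formula and (4.4), since $\int_0^1(1-s)\exp(s)\,ds<3/4$.

(ii) *If $\delta\le1/(3a)$, then $G(p)-\min G\le\delta^2$.* Indeed, let $|\cdot|$ be the norm given by $\nabla^2G(p)$. For $0<|u|\le1/a$, (4.4) gives $G(p+u)>G(p)-\delta|u|+|u|^2/3$. By convexity the minimizer lies within this ball, and the claim follows.

Start at $q$. For $i=0,\dots,J-1$ in turn, take steps for $G_i$ until $\delta\le1/(3a)$, and call the result $p_i$. Then take steps for $G_J$ until $\|\nabla G_J\|\le\eta$, and call the result $p=p_J$. By (i) and (ii), this process is finite. Let $\xi:=\|p-q\|$.

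Stage $0$ lowers $G_0$ by at most $a^{-2}$. For $i\ge1$ we have $G_i=2G_{i-1}-\frac12\|\cdot-\,q\|^2$, so (ii) gives
$$G_i(p_{i-1})-G_i(p_i)\le a^{-2}+\tfrac12\|p_i-q\|^2-\tfrac12\|p_{i-1}-q\|^2 .$$
The decreases over all stages thus sum to at most $(J+1)a^{-2}+\xi^2/2$. By (i), there are $O(J+1+a^2\xi^2)$ steps with $\delta>1/(3a)$. By (4.5), $J=O(\ell+a\xi+\ln(1+F(p)))$.

The remaining steps belong to the last stage. Each starts with $G_J-\min G_J\le1$ and multiplies this gap by at most $3/4$. At its starting point $\sigma F\le F(p)+\xi^2+1$, so (4.3) gives $\nabla^2G_J\preceq KI$ with $K:=2+a^2(F(p)+\xi^2+1)$. As the process has not stopped, the gap is at least $\delta^2/4>\eta^2/(4K)$. Hence there are $O(\ln(K/\eta))$ such steps, and the lemma follows. □

**Lemma 4.4** *Part 1 of a step can be carried out with $O(\ell^2(1/\theta+\theta^2E))$ Newton systems.*

**Proof:** Start with $p=v=z$. In each iteration, set $q:=(p+\theta v)/(1+\theta)$, obtain $p_+$ from Lemma 4.3, and put
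$$g:=\nabla F(p_+),\qquad v_+:=(1-\theta)v+\theta(p_+-g).$$
Stop when $\|g\|\le\gamma/4$.

Let $z^*$ minimize $F$, with value $F^*$, and define $\mathcal L:=F(p)-F^*+\frac12\|v-z^*\|^2$. Initially $\mathcal L\le2E\le2\nu$. Strong convexity of $F$ and convexity of the squared norm give
$$F(p_+)-F^*\le(1-\theta)(F(p)-F^*)+\langle g,\,p_+-(1-\theta)p-\theta z^*\rangle-\tfrac\theta2\|p_+-z^*\|^2,$$
$$\tfrac12\|v_+-z^*\|^2\le\tfrac{1-\theta}2\|v-z^*\|^2+\tfrac\theta2\|p_+-z^*\|^2-\theta\langle g,\,(1-\theta)v+\theta p_+-z^*\rangle+\tfrac{\theta^2}2\|g\|^2 .$$
The two inner-product terms add up to $(1-\theta^2)\langle g,p_+-q\rangle$. Hence
$$\begin{aligned}\mathcal L_+&\le(1-\theta)\mathcal L+\frac{1-\theta^2}{2\sigma}\Big(\|\sigma g+p_+-q\|^2-\|p_+-q\|^2\Big)\\ &\le(1-\theta)\mathcal L+\frac{\eta^2}{2\theta^2}-\frac{\|p_+-q\|^2}{4\theta^2}.\end{aligned} \tag{4.6}$$

Since $\theta^{-3}\le\nu$, it follows that $F(p)\le4\nu$ throughout, and that $\mathcal L\le\nu^{-9}$ after $O(\ell/\theta)$ iterations. At that point, (4.3) applied on the segment from $z^*$ to $p$ gives
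$$\|\nabla F(p)\|\le(1+4a^2\nu)\sqrt{2\mathcal L}\le\gamma/4 .$$
So the method stops within $O(\ell/\theta)$ iterations. Summing (4.6) gives $\sum\|p_+-q\|^2\le8\theta^2E+1$, and Lemma 4.3 completes the proof. □

**Theorem 4.1** *Each sequential pass uses $O(\nu^{1/3}k^{1/6}\ell^4)$ Newton systems. For every $S$ with $|S|\le k$ and every $P$, at most*
$$\frac{P+\sqrt k}{1000\,\ell} \tag{4.7}$$
*of the first $P$ passes fail to be good for $S$, whatever their inputs.*

**Proof:** By Lemmas 4.1 and 4.4, a pass uses $O(\ell^2N(1/\theta+\theta^2\gamma^2\nu))$ systems. Now
$$\theta^2\gamma^2\nu\le1/\theta\le3(\nu/k)^{1/3},\qquad N=O(\sqrt k\,\ell^2),$$
which proves the first claim.

Since $w_j\le3\nu/2$, each index jumps at most $2\ell$ times in an epoch. By Lemma 4.2, an epoch therefore contains at most $4k\ell/N\le\sqrt k/(1000\ell)$ passes that are not good for $S$. The first $P$ passes meet at most $1+P/\sqrt k$ epochs. □

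## 5 Convergence and Implications

In this section, the passes are run with $k+2$ in place of $k$. We set $\kappa:=0$ for the parallel method and $\kappa:=\sqrt{k+2}$ for the sequential one. In either case, at most $(P+\kappa)/(1000\ell)$ of the first $P$ passes fail to be good for a given set of at most $k+2$ indices.

### 5.1 The infeasible case

**Theorem 5.1** *Suppose that $(P)$ has a $k$-sparse certificate $(\bar y,\bar s)$. Let $\beta\ge1$, and put $H:=\max\{1,\|\bar s\|_\infty\}$ and $T:=\ln(nH\beta)$. Given $k$ and $\beta$, a vector $y$ satisfying (2.2) can be found*

*(a) in $O(kT\log^3n)$ rounds, or*

*(b) with $O\big(n^{1/3}k^{1/6}(T+\sqrt k)\log^3n\big)$ Newton systems.*

*For integer data as in Proposition 2.1, infeasibility is proved within these bounds with $T=\ln(n\Delta)$. At most $m$ further elimination steps then give a solution of (2.1).*

**Proof:** Apply passes repeatedly to $U:=\{(-A^Ty,\ b^Ty):y\in\mathbf R^m\}$, starting from $z=(e,1)$. Every output is positive and has the form $(e-A^Ty,\ 1+b^Ty)$.

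The vector $u:=(\bar s,1)\in U$ is nonnegative and has at most $k+1$ nonzeros. Initially $h(u,z)=H$. A pass that is good for the support of $u$ multiplies $h(u,z)$ by at most $\nu^{-6}$, and any other pass multiplies it by at most $4$. So after $P$ passes,
$$-\ln(1+b^Ty)\le\ln h(u,z)\le\ln H-6\ell P+7\ell\,\frac{P+\kappa}{1000\ell}\le\ln H-5\ell P+\kappa .$$
Thus $P=O((T+\kappa)/\ell)$ passes suffice, and Theorems 3.1 and 4.1 give (a) and (b). The last assertions follow from Proposition 2.1 with $\beta:=n\Delta+1$. □

Dual infeasibility is treated in the same way, with $U:=\{(x,-c^Tx):Ax=0\}$. If some $\tilde x\ge0$ with at most $k$ nonzeros satisfies $A\tilde x=0$ and $c^T\tilde x=-1$, we obtain $x\ge-e$ with $Ax=0$ and $c^Tx\le-\beta$. Bounds (a) and (b) hold with $H:=\max\{1,\|\tilde x\|_\infty\}$.

### 5.2 The feasible case

The same passes can be used to optimize. The optimal value need not be known, and the starting point need not be near the central path.

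**Theorem 5.2** *Let a strictly feasible point $x_0$ of $(P)$ and an integer $1\le k\le n$ be given. Suppose that $x^*$ is a feasible point with at most $k$ nonzeros, for example a sparse optimal solution. For $0<\epsilon\le1$, put*
$$H_0:=\max\{1,\ h(x^*,x_0),\ 1+c^Tx_0-c^Tx^*\},\qquad T:=\ln(nH_0/\epsilon).$$
*Then a feasible $x$ with $c^Tx\le c^Tx^*+\epsilon$ is generated*

*(a) within $O(kT\log^5n)$ rounds, or*

*(b) within $O\big(n^{1/3}k^{1/6}(T+\sqrt k)\log^5n\big)$ Newton systems.*

**Proof:** We maintain $z=(x,\rho,1)>0$ with $Ax=b$, starting from $(x_0,1,1)$. Call $\zeta:=c^Tx+\rho$ its *level*, and let $B:=\nu^5+4$. A *cycle* has two parts.

*Centering.* Replace $z$ by the result of a pass for
$$U_0:=\{(u,r,0):Au=0,\ c^Tu+r=0\}.$$
This preserves the level.

*Descent.* For each $\alpha=2^i\rho$ with $0\le i\le\lceil\log_2B\rceil$, make a pass from the centered point $z$ for
$$U_\alpha:=\{(u,r,\tau):Au=\tau b,\ c^Tu+r=(\zeta-\alpha)\tau\}.$$
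Write its output as $z+(u,r,\tau)$, and call $\alpha$ *successful* if $\tau\ge1$. For the largest successful $\alpha$, if there is one, replace $z$ by
$$\tfrac12\big(z+(u,r,\tau)/\tau\big).$$
This point has the required form, has level $\zeta-\alpha/2$, and is at least $z/8$.

A cycle uses at most $8\ell$ passes. For the analysis we may assume that $c^Tx>c^Tx^*$ for every $x$ generated so far, since otherwise we are done. Put
$$\Gamma:=\zeta-c^Tx^*>\rho,\qquad z^*:=(x^*,\Gamma,1),\qquad H:=h(z^*,z),$$
and consider the potential
$$\Psi:=\ln\Gamma+\ln\max\{H,8B\}.$$
The gap $\Gamma$ never increases. Centering multiplies $H$ by at most $4$, and descent multiplies it by at most $8$. So no cycle raises $\Psi$ by more than $\ln32$.

Now suppose that all passes of a cycle are good for the support of $z^*$, which is a fixed set of at most $k+2$ indices. We have $z^*-z\in U_0$, $h(z^*-z,z)\le H$, and $h(z-z^*,z)\le1$. By (2.3), the value of $H$ after centering satisfies
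$$H'\le\max\{\nu^{-6}H,\nu^5\}+4 .$$

If $H>64B$, then $H'\le H/64$. After descent the value is at most $H/8$, and so $\Psi$ falls by at least $\ln8$.

If $H\le64B$, then $H'\le B$. Thus $\rho<\Gamma\le B\rho$ after centering, and some trial value $\alpha$ lies in $(\Gamma/2,\Gamma]$. For this value, $(x^*,\Gamma-\alpha,1)$ is a nonnegative vector in $U_\alpha$. Then (2.3) gives $1/(1+\tau)\le\nu^{-6}B\le1/2$, so $\alpha$ is successful. The cycle therefore multiplies $\Gamma$ by at most $3/4$ and ends with $H\le8B$. Hence $\Psi$ falls by at least $\ln(4/3)$.

Among the first $M$ cycles, the number containing a pass that is not good is some $M'\le(8\ell M+\kappa)/(1000\ell)$. The total decrease of $\Psi$ is then at least
$$M/4-4M'\ge M/5-\kappa/\ell .$$
Initially $\Gamma\le H=H_0$, and always $\Psi\ge\ln\Gamma+\ln(8B)$. Hence
$$\ln(c^Tx-c^Tx^*)\le\ln\Gamma\le2\ln H_0-M/5+\kappa/\ell .$$
So $O(\ell T+\kappa)$ passes suffice, and Theorems 3.1 and 4.1 give the result. □

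This theorem gives a primal solution only. It does not supply a dual solution certifying its accuracy.

### 5.3 Implications

The value of $k$ need not be known in Theorem 5.1, because (2.2) can be tested. We can run copies of the method for $k=1,2,4,\dots,n$ side by side. This multiplies the width of a round, or the number of sequential systems, by $O(\log n)$. The status of $(P)$ need not be known either, since we can run the method of [21] alongside these copies to handle the feasible case.

A linear system can be solved in arithmetic depth $O(\log^2n)$ with polynomially many processors [6]. For integer data with a $k$-sparse certificate, Theorem 5.1(a) thus proves infeasibility in arithmetic depth $O(k\log^5n\,\log(n\Delta))$. The number of processors is a fixed polynomial in $n$, independent of $k$. In particular, the depth is polylogarithmic when $k$ and $\log\Delta$ are. This depth bound does not include the optional elimination steps of Proposition 2.1(b).

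## 6 Concluding Remarks

We have shown that the mere existence of a small conflict reduces the number of Newton rounds needed to detect infeasibility. The same holds for optimization when a sparse optimal solution exists. Neither method identifies the sparse vector. It appears only in the analysis, where it limits the number of steps in which a rapidly growing component can hold back the others.

It is natural to ask whether rank can replace sparsity in semidefinite programming. This would have strong consequences. Every solvable linear program is equivalent to the problem of minimizing $c^T\mathrm{diag}(X)$ subject to $A\,\mathrm{diag}(X)=b$ and $X\succeq0$, which has an optimal solution of rank one. Such a result would therefore apply to all solvable linear programs.

Our constants are far too large for practical use, and we have not studied the methods in finite precision. We also leave open whether the factor $k$ in the parallel bound can be reduced to $\sqrt k$. Since a certificate with $k\le n-m+1$ always exists (see the proof of Proposition 2.1, and [8, 11] for background on small infeasible subsystems), this would contain the $\sqrt{n-m}$ bound on the number of rounds as a special case.
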